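# Global optimization of group sparsity-based fusion regularized clustering: Approximation algorithms and a sharp hardness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Group sparsity-based fusion regularized clustering (GSFRC) combines a Euclidean fusion penalty with the nonconvex $l_{2,p}$- and $l_q$-norms, where $p,q\in[0,1)$. Its existing theory concerns stationary points. We study how closely its global minimum can be approached in polynomial time, up to an arbitrarily small additive tolerance. For all data and weights, the objective can be approximated within $e/(e-1)$. When the $l_q$ term is present, there is no approximation scheme unless P = NP. We then consider the excess cost over the model without fusion, which discarded noise features do not inflate. If adjacent optimal centroids differ in at most $m$ features, this cost can be approximated within $\sqrt m$. For $p>0$, any fixed positive sparsity parameters and every $m\ge2$, any smaller constant is NP-hard to achieve, even with Gaussian nearest-neighbor weights. Without a bound on $m$, almost polynomial factors are ruled out for $p>0$ unless NP has quasi-polynomial-time algorithms. In contrast, $p=0$ admits a randomized polylogarithmic approximation when the data and the inverse tolerance are polynomially bounded.

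**Keywords:** fusion regularized clustering; group sparsity; global optimization; approximation algorithm; hardness of approximation

**Mathematics Subject Classification:** 90C26, 90C59, 90C60

## 1. Introduction

Fusion regularized clustering (FRC) gives each observation its own centroid and penalizes the distances between centroids [2–4]. Since the model is strongly convex, its solution does not depend on an initialization and can be computed reliably [5]. Convex sparsity penalties were added in [6, 7] to handle data with many irrelevant features.

To reduce the bias of these penalties, Xing et al. [1] introduced GSFRC. For a data matrix $A\in\mathbb R^{n\times d}$, it reads

$$
\Phi^*=\min_X\ \Phi(X):=f(X)+g(X)+r(X),\tag{1.1}
$$

where

$$
f(X)=\tfrac12\|X-A\|_F^2,\qquad g(X)=\alpha\sum_{\iota\in\mathcal E}\omega_\iota\|(DX)_{\iota\cdot}\|_2,\qquad r(X)=\sum_{j=1}^d\lambda_j\|X_{\cdot j}\|_2^p+\mu\|X\|_q^q .
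$$

Here $p,q\in[0,1)$, and $(DX)_{\iota\cdot}=X_{i\cdot}-X_{i'\cdot}$ for an edge $\iota=(i,i')$. In the parameters of [1], $\lambda_j=\gamma(1-\eta)\beta_j^p$ and $\mu=\gamma\eta$. The *standard weights* are $\omega_\iota=\exp(-\phi\|A_{i\cdot}-A_{i'\cdot}\|_2^2)$ on the $k$-nearest-neighbor graph.

Under an assumption on the multipliers, it is shown in [1] that the alternating direction method of multipliers (ADMM) converges to a Karush–Kuhn–Tucker (KKT) point. General results on nonconvex ADMM [8, 9] also conclude stationarity. This says nothing about solution quality: if $\gamma>0$, then $X=0$ is a KKT point and a local minimizer for every $A$. It is therefore natural to ask how much of the global solvability of FRC survives in GSFRC.

Earlier work does not settle this question. The NP-hardness of $l_q$-regularized regression [10] relies on a general design matrix, whereas the design in (1.1) is the identity. Scalar signals with nonconvex sparsity penalties can be treated by submodularity or convexification [11–13], but the Euclidean fusion term is not submodular for $d\ge2$. The models of [14, 15] place the nonconvexity on the edges. Metric labeling [16] works with an explicit list of labels, which would be exponentially long here, and it does not include the column penalty.

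A ratio for $\Phi$ is only one measure of quality. For fixed weights, a noise feature that is discarded even at $\alpha=0$ adds a constant to $\Phi^*$, so many such features make any ratio easy to attain. We therefore also consider the **excess cost**

$$
\Psi(X)=\Phi(X)-\min_Z\{f(Z)+r(Z)\}\ \ge0,\qquad \Psi^*=\min_X\Psi(X).
$$

It has the same minimizers as $\Phi$, and such features leave $\Psi^*$ unchanged.

There are four main results. All algorithms allow an additive tolerance $\xi$. The logarithmic factors are quoted for data, parameters and $1/\xi$ bounded polynomially in $nd$.

1) **The objective.** For all $p,q\in[0,1)$ and all nonnegative weights, $\Phi^*$ can be approximated within $e/(e-1)<1.582$ (Theorem 4.2). If $\mu>0$ and the graph is part of the input, some factor above $1$ is NP-hard, already for $d=2$ (Theorem 5.2).

2) **A sharp threshold for the excess cost.** If adjacent rows of some minimizer differ in at most $m$ features, $\Psi^*$ can be approximated within $\sqrt m$ (Proposition 4.1). For $p>0$, fixed $\lambda_j=\lambda>0$, fixed $\mu>0$ and standard weights, every factor $\sqrt m-\varepsilon$ is NP-hard (Theorem 5.4).

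3) **A separation between $p=0$ and $p>0$.** For $p=0$, a randomized algorithm approximates $\Psi^*$ within $O(\log^{5/2}(nd))$ (Theorem 4.4). For $p,\lambda,\mu>0$, even the factor $2^{\log^{1-\varepsilon}(nd)}$ is impossible unless NP has quasi-polynomial-time algorithms (Theorem 5.4).

4) **A way around the barrier.** For all $p,q$ and $\varepsilon\in(0,1]$, one can compute $\hat X$ such that $\Phi(\hat X)\le f(Z)+\Lambda g(Z)+(1+\varepsilon)r(Z)+\xi$ for every $Z$, with $\Lambda=O(\sqrt{\varepsilon^{-1}\log(nd)})$ (Theorem 4.2).

To our knowledge, these are the first global approximation guarantees and hardness results for (1.1). Section 2 collects notation and two subroutines. Section 3 constructs a convex relaxation, and Section 4 gives the algorithms. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations and terminology

We write $[d]=\{1,\dots,d\}$ and set $0^0=0$. Absolute values and scalar maps act entrywise. For $\Lambda\ge1$ and $\varepsilon\ge0$, let

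$$
\Phi^*_{\Lambda,\varepsilon}=\min_Z\{f(Z)+\Lambda g(Z)+(1+\varepsilon)r(Z)\}.
$$

Put $a=\max_{ij}|A_{ij}|$ and

$$
B=2+2nda^2+2ad\,\alpha\sum_\iota\omega_\iota+r(a\mathbf 1\mathbf 1^\top).
$$

Clipping the entries of $X$ to $[-a,a]$ increases none of $f$, $r$ and $|DX|$. After clipping, $\Phi(X)\le B$.

The exponents $p,q$ are fixed rationals, the other inputs are rational, and $n\ge2$. *Polynomial time* means polynomial in the input length and $\log(1/\xi)$, where $\xi\in(0,1)$. Irrational quantities are evaluated with exponentially small error, with zero entries kept exactly. These errors are absorbed into $\xi$.

### 2.2. Proximal operators

For $c\ge1$, let $T_c(y)$ be the minimizer of least modulus of $\frac c2t^2-yt+\mu|t|^q$. Comparing the optimality inequalities at two values of $y$ shows that $T_c$ is nondecreasing. Define

$$
\delta_c=\Big(\frac{2\mu(1-q)}c\Big)^{\frac1{2-q}},\qquad \kappa_c=\frac{2-q}{2(1-q)}\,c\,\delta_c .\tag{2.1}
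$$

By [17, Proposition 2.3], $T_c(y)=0$ for $|y|\le\kappa_c$, and $|T_c(y)|\ge\delta_c$ otherwise. At $y=\kappa_c$, the minimizers are exactly $0$ and $\delta_c$.

The first lemma treats the two sparsity terms jointly, by a half-quadratic representation as in [18].

**Lemma 2.1.** *For $\lambda,\mu\ge0$ and $y\in\mathbb R^n$, the function*

$$
\tfrac12\|x-y\|_2^2+\lambda\|x\|_2^p+\mu\|x\|_q^q\tag{2.2}
$$

*has a minimizer equal to $0$ or to $T_c(y)$ for some $c\ge1$. A $\xi$-minimizer of this form can be found in polynomial time.*

*Proof.* If $p=0$ or $\lambda=0$, compare $0$ with $T_1(y)$. Otherwise, for $c>1$ let

$$
\chi(c)=\max_{t\ge0}\{\lambda t^{p/2}-\tfrac{c-1}2t\},\qquad
G(c)=\chi(c)+\min_x\big\{\tfrac12\|x-y\|_2^2+\tfrac{c-1}2\|x\|_2^2+\mu\|x\|_q^q\big\}.
$$

The maximum is attained at $t(c)=(\lambda p/(c-1))^{2/(2-p)}$, and the minimum at $T_c(y)$. Hence $G(c)$ is at least the value of (2.2) at $T_c(y)$.

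Suppose that $x^*\ne0$ minimizes (2.2), and put $c^*=1+\lambda p\|x^*\|_2^{p-2}$. Then $t(c^*)=\|x^*\|_2^2$, so $G(c^*)$ is at most the minimum of (2.2). Thus $T_{c^*}(y)$ is a minimizer. Moreover, $\|x^*\|_2\le\|y\|_2$, and the second-order condition along the ray through $x^*$ gives $\|x^*\|_2^2\ge\lambda p(1-p)\|x^*\|_2^p$. It therefore suffices to minimize $G$ over

$$
\lambda p\|y\|_2^{p-2}\le c-1\le 1/(1-p).
$$

Since $\kappa_c$ is monotone in $c$, this range splits into at most $n+1$ pieces on which $T_c(y)$ has constant support. If the support is empty, $G$ decreases. Otherwise, the nonzero moduli $x_i=|T_c(y_i)|$ solve $cx_i+\mu qx_i^{q-1}=|y_i|$, and

$$
\frac{dG}{dc}=\frac{t(c)}2\big(e^{2J/(2-p)}-1\big),\qquad J=\log\frac{(c-1)\|x\|_2^{2-p}}{\lambda p}.\tag{2.3}
$$

We show that $J$ is concave in $1/c$. Primes denote derivatives in $\log c$, and $\langle\cdot\rangle$ is the average with weights $x_i^2/\|x\|_2^2$. By (2.1), $\nu_i=\mu q(1-q)x_i^{q-2}/c\le q/2$, so $h_i=\nu_i/(1-\nu_i)\in[0,1]$. Differentiation gives

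$$
(\log x_i)'=-(1+h_i),\qquad h_i'=h_i(1+h_i)\big(1-q+(2-q)h_i\big)\ge h_i^2 .
$$

Consequently,

$$
\langle h\rangle'=\langle h'\rangle-2\big(\langle h^2\rangle-\langle h\rangle^2\big)\ge-\langle h^2\rangle\ge-\langle h\rangle .
$$

With $b=1/(c-1)$, we have $b'=-b(1+b)$ and $J'=1+b-(2-p)(1+\langle h\rangle)$. Therefore

$$
c^{-2}\frac{d^2J}{d(1/c)^2}=J''+J'\le-b^2-(1-p)<0 .
$$

On each piece, $\{J>0\}$ is thus an interval, and $G$ is minimized at its left endpoint or at an endpoint of the piece. Ternary search for the maximum of $J$ in the variable $1/c$, followed by bisection, locates these points. Finite precision can misjudge the sign of $J$ only where $|J|$ is exponentially small, and by (2.3) the resulting error in $G$ is also exponentially small. □

The second lemma adapts the decomposition argument of [19, 20] and serves only as a subroutine.

**Lemma 2.2.** *For any $w_{\iota j}\ge0$, a $\xi$-minimizer of $f(X)+r(X)+\sum_{\iota,j}w_{\iota j}|(DX)_{\iota j}|$ with entries in $[-a,a]$ can be found in polynomial time.*

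*Proof.* The problem separates over columns. Fix $j$, put $t(x)=\sum_\iota w_{\iota j}|(Dx)_\iota|$, and compute the minimizer $y$ of $\frac12\|x-A_{\cdot j}\|_2^2+t(x)$ by convex quadratic programming. Then $A_{\cdot j}-y=D^\top z$, where $|z_\iota|\le w_{\iota j}$ and $z_\iota(Dy)_\iota=w_{\iota j}|(Dy)_\iota|$. Hence

$$
\tfrac12\|x-A_{\cdot j}\|_2^2+t(x)=\tfrac12\|x-y\|_2^2+\big[t(x)-\langle z,Dx\rangle\big]+\text{const}.
$$

The bracket is nonnegative. It vanishes at $0$, and also at $T_c(y)$ because $T_c$ is nondecreasing. Apply Lemma 2.1 with tolerance $\xi/d$ and clip. □

## 3. Convex relaxation

We relax $X$ to a probability distribution and average the absolute edge differences before taking their Euclidean norm. Sorting then turns the distribution into a path. This use of quantile functions follows [11].

For step functions $Y:[0,1)\to\mathbb R^{n\times d}$ and $R:[0,1)\to\mathbb R_+$, let $Y_I$ be the average of $Y$ over an interval $I$, and put

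$$
\bar f=\int_0^1f(Y(u))\,du,\qquad \bar g=\alpha\sum_\iota\omega_\iota\Big\|\int_0^1|(DY(u))_{\iota\cdot}|\,du\Big\|_2,\qquad \bar r=\int_0^1R(u)\,du .
$$

**Theorem 3.1.** *Given $\Lambda\ge1$ and $\varepsilon\ge0$, one can compute in polynomial time right-continuous step functions $Y$ and $R$ such that*

*1) $R$ is nonincreasing, $R(0)\le2B$, and $r(Y_I)\le R(u)$ for every interval $I\subset[u,1)$;*

*2) $\bar f+\Lambda\bar g+(1+\varepsilon)\bar r\le\Phi^*_{\Lambda,\varepsilon}+\xi$.*

*Proof.* We first find a finitely supported random matrix $X$, with entries in $[-a,a]$, such that

$$
\mathbb Ef(X)+\Lambda\alpha\sum_\iota\omega_\iota\big\|\mathbb E|(DX)_{\iota\cdot}|\big\|_2+(1+\varepsilon)\mathbb Er(X)\le\Phi^*_{\Lambda,\varepsilon}+\xi .\tag{3.1}
$$

For this step we may rescale the parameters so that $\Lambda=1$ and $\varepsilon=0$. Put $\xi'=\xi/3$ and $\mathcal C=\{V\ge0:\|V_{\iota\cdot}\|_2\le1\text{ for all }\iota\}$. For $V\in\mathcal C$, let

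$$
\Phi_V(X)=f(X)+r(X)+\alpha\sum_{\iota,j}\omega_\iota V_{\iota j}|(DX)_{\iota j}|\le\Phi(X).
$$

Run the central-cut ellipsoid method [21] from a ball containing $\mathcal C$. At a center outside $\mathcal C$, use a separating hyperplane. At a center $V^t\in\mathcal C$, Lemma 2.2 gives $X^t$ with $\Phi_{V^t}(X^t)\le\Phi^*+\xi'$. Discard the half-space $\{V:\Phi_V(X^t)\le\Phi_{V^t}(X^t)\}$, stopping if it is the whole space.

After polynomially many steps, the remaining volume is less than that of $(\xi'/B)\mathcal C$. For every $V\in\mathcal C$, some point of $V+(\xi'/B)(\mathcal C-V)\subset\mathcal C$ has then been discarded. Since $g(X^t)\le B$, this gives $\min_t\Phi_V(X^t)\le\Phi^*+2\xi'$. By the minimax theorem,

$$
\min_{\theta}\max_{V\in\mathcal C}\sum_t\theta_t\Phi_V(X^t)\le\Phi^*+2\xi',
$$

where $\theta$ ranges over probability vectors. The inner maximum is the left side of (3.1) for the law $\mathbb P(X=X^t)=\theta_t$. Solving this convex problem in $\theta$ to accuracy $\xi'$ proves (3.1).

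Now return to the original parameters. Let $P_{ij}(u)$ and $N_{ij}(u)$ be the nonincreasing right-continuous rearrangements of the positive and negative parts $X_{ij}^\pm$. Define

$$
Y=P-N,\qquad R=\sum_j\lambda_j\big(\|P_{\cdot j}\|_2^2+\|N_{\cdot j}\|_2^2\big)^{p/2}+\mu\big(\|P\|_q^q+\|N\|_q^q\big).
$$

For $I\subset[u,1)$ we have $|(Y_I)_{ij}|\le\max\{P_{ij}(u),N_{ij}(u)\}\le a$. This proves 1).

For 2), we compare with (3.1) term by term. Rearrangement preserves moments and $Y_{ij}^2\le P_{ij}^2+N_{ij}^2$, so $\bar f\le\mathbb Ef(X)$. Nonnegative variables $Z,Z'$ and their rearrangements satisfy

$$
\int_0^1|Z^\downarrow-Z'^\downarrow|\,du=\int_0^\infty|\mathbb P(Z>t)-\mathbb P(Z'>t)|\,dt\le\mathbb E|Z-Z'|.
$$

Applying this to the positive and negative parts gives $\int|DY|\le\mathbb E|DX|$ entrywise.

The $l_q$ term is preserved exactly. For the group term, put $S=\|X_{\cdot j}\|_2^2$ and $\tilde S=\|P_{\cdot j}\|_2^2+\|N_{\cdot j}\|_2^2$. Let $t>0$ and $v=\mathbb P(S>t)$. The integral of each $(X^\pm_{ij})^2$ over $\{S>t\}$ is at most that of its rearrangement over $[0,v)$. Therefore

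$$
\mathbb E(S-t)_+\le\int_0^v(\tilde S-t)\,du\le\int_0^1(\tilde S-t)_+\,du .
$$

Since $S$ and $\tilde S$ have the same mean, $\int\min\{\tilde S,t\}\le\mathbb E\min\{S,t\}$. For $p>0$, the function $s^{p/2}$ is a positive multiple of $\int_0^\infty\min\{s,t\}t^{p/2-2}dt$. For $p=0$, it is the limit of $\min\{s,t\}/t$ as $t\downarrow0$. In both cases $\int\tilde S^{p/2}\le\mathbb ES^{p/2}$, so $\bar r\le\mathbb Er(X)$. □

## 4. Optimization algorithms

### 4.1. Algorithm design

The simplest method replaces the Euclidean fusion norm by the $l_1$-norm. Call an instance **$m$-local**, for $m\ge1$, if some minimizer $Z$ satisfies $\|(DZ)_{\iota\cdot}\|_0\le m$ for all $\iota$. Every instance is $d$-local.

**Proposition 4.1.** *On an $m$-local instance, Lemma 2.2 with $w_{\iota j}=\alpha\omega_\iota$ returns $\hat X$ with $\Psi(\hat X)\le\sqrt m\,\Psi^*+\xi$.*

*Proof.* Since $\|v\|_2\le\|v\|_1\le\sqrt{\|v\|_0}\,\|v\|_2$, we have $\Phi(\hat X)\le f(Z)+r(Z)+\sqrt m\,g(Z)+\xi$. Subtract $\min(f+r)$. □

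To avoid the factor $\sqrt m$, we average the path of Theorem 3.1 over a suitable interval.

**Algorithm 1** Sorting and averaging for (1.1)

> **Input:** a variant, with its parameters:
> (a) $\Lambda=1$ and $\varepsilon=0$; or
> (b) $\varepsilon\in(0,1]$ and $\Lambda=\big\lceil(1+\log_{1+\varepsilon}(4B/\xi))^{1/2}\big\rceil$.
>
> **Step 1.** Compute $Y$ and $R$ by Theorem 3.1 with tolerance $\xi/2$.
>
> **Step 2.** Form the candidate intervals.
> In (a), take $[u,1)$, where $u$ is $0$ or a jump point of $R$.
> In (b), put $L=\Lambda^2$ and $u_l=(1+\varepsilon)^{-l}$. Take $I_l=[u_l,u_{l-1})$ for $1\le l<L$, and $I_L=[0,u_{L-1})$.
>
> **Output:** the average $\hat X=Y_I$ with the smallest value of $\Phi$.

### 4.2. Approximation analysis

**Theorem 4.2.** *Let $p,q\in[0,1)$, with arbitrary data and nonnegative weights and parameters.*

*1) Variant (a) runs in polynomial time and returns $\Phi(\hat X)\le\frac e{e-1}\Phi^*+\xi$.*

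*2) Variant (b) runs in time polynomial also in $1/\varepsilon$ and returns $\Phi(\hat X)\le\Phi^*_{\Lambda,\varepsilon}+\xi$.*

*Proof.* 1) We use a random threshold, as in prize-collecting problems [22]. Jensen's inequality, $f\ge0$ and Theorem 3.1 give

$$
\Phi(Y_{[u,1)})\le\frac{\bar f+\bar g}{1-u}+R(u).
$$

The right side is nondecreasing between jumps of $R$, so its minimum occurs at a candidate. Since $\int_0^{1-1/e}du/(1-u)=1$, its average over $[0,1-1/e]$ is at most $\frac e{e-1}(\bar f+\bar g+\bar r)$. Theorem 3.1 gives the claim.

2) Choose $I_l$ with probability $|I_l|$. The expected value of $f(Y_{I_l})$ is at most $\bar f$ by convexity. For an edge $\iota$, put $v^l=\int_{I_l}|(DY)_{\iota\cdot}|$. These vectors are nonnegative, so

$$
\sum_l|I_l|\,\|(DY_{I_l})_{\iota\cdot}\|_2\le\sum_l\|v^l\|_2\le\sqrt L\Big(\sum_l\|v^l\|_2^2\Big)^{1/2}\le\Lambda\Big\|\sum_lv^l\Big\|_2 .
$$

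Thus the expected fusion cost is at most $\Lambda\bar g$. For $l<L$, we have $|I_l|=(1+\varepsilon)(u_l-u_{l+1})$ and $R\ge R(u_l)$ on $[u_{l+1},u_l)$. Hence

$$
\sum_l|I_l|\,r(Y_{I_l})\le\sum_{l<L}|I_l|R(u_l)+2Bu_{L-1}\le(1+\varepsilon)\bar r+\xi/2 .
$$

Add the three bounds and apply Theorem 3.1. □

### 4.3. The case $p=0$

For $p=0$, the slack $\varepsilon$ can be removed. We need an elementary inequality. If $U$ is uniform on $(0,1)$, $\pi_j\in[0,1]$ and $L\ge1$, then

$$
\mathbb E\Big(\sum_jv_j^2\,\mathbf 1_{\{U\le\pi_j\}}\Big)^{1/2}\le\sqrt L\Big(\sum_jv_j^2\pi_j^2\Big)^{1/2}+2^{-L}\|v\|_2 .\tag{4.1}
$$

Indeed, let $F(U)$ be the sum on the left. The range $U<2^{-L}$ contributes at most $2^{-L}\|v\|_2$. By the Cauchy–Schwarz inequality, the rest is at most $(\int_{2^{-L}}^1du/u)^{1/2}(\int_0^1uF(u)\,du)^{1/2}$.

We also use tree embeddings, in the spirit of [16]. For an $n$-point metric, one can sample in polynomial time a tree on the same points in which the expected path length between any two points is $O(\log n)$ times their distance [23, 24]. Tree edges are measured in the given metric.

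**Lemma 4.3.** *Given $x_1,\dots,x_n\in[0,1]^{d'}$ and an integer $L\ge1$, one can sample binary vectors $\hat x_i$, in time polynomial also in $L$, such that $\mathbb E\hat x_i=x_i$ and*

$$
\mathbb E\|\hat x_i-\hat x_{i'}\|_2\le O(L\log n)\,\|x_i-x_{i'}\|_2+n2^{-L}\sqrt{d'} .
$$

*Proof.* We first round with respect to the Hellinger-type metric

$$
\varrho(x,y)^2=\|\sqrt x-\sqrt y\|_2^2+\|\sqrt{1-x}-\sqrt{1-y}\|_2^2 .
$$

Identify equal points, sample a tree for $\varrho$, and round its root with the correct mean. To pass from a parent $x$ to a child $y$, copy $\hat x$ and draw one fresh uniform variable $U$.

- If $y_j<x_j$, set $\hat y_j=0$ when $U\le\pi_j=(x_j-y_j)/x_j$.
- If $y_j>x_j$, set $\hat y_j=1$ when $U\le\pi_j=(y_j-x_j)/(1-x_j)$.

Then $\mathbb E\hat y=y$. Given $U\le\pi_j$, coordinate $j$ changes with probability $v_j^2$, equal to $x_j$ in the first case and $1-x_j$ in the second. Also $\sum_jv_j^2\pi_j^2\le4\varrho(x,y)^2$. Jensen's inequality and (4.1) give $\mathbb E\|\hat x-\hat y\|_2\le2\sqrt L\varrho(x,y)+2^{-L}\sqrt{d'}$. Summing along tree paths,

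$$
\mathbb E\|\hat x_i-\hat x_{i'}\|_2\le O(\sqrt L\log n)\,\varrho(x_i,x_{i'})+(n-1)2^{-L}\sqrt{d'} .\tag{4.2}
$$

We precede this procedure by a mean-preserving random map that controls $\varrho$ by the Euclidean distance. Let $\tau_l$ be the piecewise linear hat functions for the knots

$$
0,\ 2^{-L},\ \dots,\ \tfrac14,\ \tfrac12,\ \tfrac34,\ \dots,\ 1-2^{-L},\ 1 .
$$

Put $w_l=\int_0^1\tau_l$ and $s_l(t)=w_l^{-1}\int_0^t\tau_l$. Choose one index $l$ with probability $w_l$ and apply $s_l$ to all coordinates of all points. Since $\sum_l\tau_l=1$, means are preserved. The two end knots have total probability $2^{-L}$ and contribute at most $2^{-L}\sqrt{d'}$.

Adjacent knot intervals have lengths within a factor $2$. For an interior knot, direct integration therefore gives $\min\{s_l,1-s_l\}\ge\tau_l^2/3$. The derivatives of $\sqrt{s_l}$ and $\sqrt{1-s_l}$ are thus at most $1/w_l$ in modulus, and vanish off the support of $\tau_l$. Let $v_j^l$ be the length of the part of this support between $x_j$ and $y_j$. Each point lies in at most two supports, apart from the knots, so $\sum_l(v_j^l)^2\le2|x_j-y_j|^2$. Summing over the $2L-1$ interior knots,

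$$
\sum_lw_l\,\varrho(s_l(x),s_l(y))\le\sqrt2\sum_l\|v^l\|_2\le3\sqrt L\,\|x-y\|_2 .
$$

Apply (4.2) to the points $s_l(x_i)$. □

**Theorem 4.4.** *Suppose that $p=0$ or that all $\lambda_j=0$. For some $\Lambda=O(\log n\cdot\log^{3/2}(nB/\xi))$, a randomized polynomial-time algorithm returns $\hat X$ with*

$$
\mathbb E\Phi(\hat X)\le\Phi^*_{\Lambda,0}+\xi,\qquad\text{and hence}\qquad\mathbb E\Psi(\hat X)\le\Lambda\Psi^*+\xi .
$$

*Proof.* We may take $p=0$. Write $\delta=\delta_1$ and $\kappa=\kappa_1\ge\delta$. If $a\le\delta$, then $0$ minimizes both $f+r$ and $g$, so assume $a>\delta$. Let $h(t)=t^2/2+\mu|t|^q$. Define $\hat h(t)=\kappa|t|$ for $|t|\le\delta$, and $\hat h(t)=h(t)$ otherwise. By (2.1), $\hat h$ is convex and $\hat h\le h$. Solve, to accuracy $\xi/2$, the convex program

$$
\min_{0\le z_j\le1,\ |X_{ij}|\le az_j}\ \tfrac12\|A\|_F^2-\langle A,X\rangle+\sum_j\Big(\lambda_jz_j+\sum_iz_j\hat h(X_{ij}/z_j)\Big)+\Lambda g(X),\tag{4.3}
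$$

where the terms with $z_j=0$ are zero. Restricting $z$ to binary vectors shows that its value is at most $\Phi^*_{\Lambda,0}$.

First round the features. Draw one uniform $U$, and put $X'_{\cdot j}=X_{\cdot j}/z_j$ if $U\le z_j$ and $X'_{\cdot j}=0$ otherwise. With $z_j'=\mathbf 1_{\{U\le z_j\}}$, the nonfusion terms of (4.3) are preserved in expectation. Inequality (4.1), with $\pi_j=z_j$ and $v_j=(DX)_{\iota j}/z_j$, gives

$$
\mathbb Eg(X')\le\sqrt L\,g(X)+2^{-L}B .
$$

If $\mu=0$, output $X'$. Otherwise, round the entries. Write $X'=X''+\delta(P-N)$, where $P$ and $N$ are $X'/\delta$ and $-X'/\delta$ clipped to $[0,1]$. Then

$$
|DX''|+\delta|DP|+\delta|DN|=|DX'| .
$$

Apply Lemma 4.3 to the rows of $(P,N)$, and output $\hat X=X''+\delta(\hat P-\hat N)$.

Entries with $X'_{ij}=0$ or $|X'_{ij}|\ge\delta$ do not change. Every other entry becomes $0$ or $\delta\operatorname{sgn}X'_{ij}$, with mean $X'_{ij}$. Thus zero columns stay zero, and $\mathbb E[h(\hat X_{ij})\mid X']=\hat h(X'_{ij})$. It follows that $\mathbb E(f+r)(\hat X)$ is at most the nonfusion part of (4.3). Finally,

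$$
\mathbb Eg(\hat X)\le O(L\log n)\big(\sqrt L\,g(X)+2^{-L}B\big)+n2^{-L}B .
$$

Take $L=\lceil C\log(nB/\xi)\rceil$ and $\Lambda=\lceil CL^{3/2}\log n\rceil$ for a large absolute constant $C$. □

## 5. Complexity analysis

In this section $p$, $q$, $\mu>0$ and $\lambda_j=\lambda$ are fixed. Implied constants may depend on them, and on $k$ and $\phi$.

### 5.1. Reduction to binary variables

For $c\in[1,2]$, let $W_c(t)=\frac c2t^2-\kappa_ct+\mu|t|^q$.

**Lemma 5.1.** *Let $E$ be $L_E$-Lipschitz in the $l_1$-norm on a box containing $\{0,1\}^\Omega$. For $\sigma>0$, the minimum of $\sum_{ij\in\Omega}W_c(\delta_cY_{ij})+\sigma E(Y)$ over this box equals*

$$
\sigma\min_{Y\in\{0,1\}^\Omega}E(Y)+O(\sigma^2L_E^2|\Omega|).
$$

*Proof.* We have $W_c(\delta_cy)=c\delta_c^2w(y)$, where

$$
w(y)=\frac{y^2}2+\frac{|y|^q-(2-q)y}{2(1-q)} .
$$

This function is nonnegative and vanishes only at $0$ and $1$. It has order $|y|^q$ near $0$, grows quadratically, and satisfies $w''(1)=1-q/2>0$. Hence $W_c(\delta_cy)\ge c_1\operatorname{dist}(y,\{0,1\})^2$ for a constant $c_1>0$. Round each entry to the nearer of $0$ and $1$, and use $c_1t^2-\sigma L_Et\ge-\sigma^2L_E^2/(4c_1)$. This gives the lower bound. Binary points give the upper bound. □

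**Theorem 5.2.** *Let $p,q\in[0,1)$, $\lambda\ge0$ and $\mu>0$. For some $\varepsilon_0>0$, approximating $\Phi^*$ within $1+\varepsilon_0$ is NP-hard, even for $d=2$ and unit weights on a given graph of maximum degree $3$.*

*Proof.* By [25], for some $\varepsilon_1>0$ it is NP-hard to estimate the maximum cut of an $N$-vertex graph of maximum degree $3$ within $\varepsilon_1N$.

For each vertex $i$, create a row with intended binary value $(x_i,0)$. For each edge $\{i,i'\}$, create two further rows with intended values $(0,y)$ and $(z,1)$, and form the path

$$
(x_i,0)\ -\ (0,y)\ -\ (z,1)\ -\ (x_{i'},0).
$$

For binary $x,y$, we have $\sqrt{x^2+y^2}=(x+y)/\sqrt2+\theta|x-y|$, where $\theta=1-1/\sqrt2$. The length of the path is therefore an affine function plus

$$
\theta|x_i-y|+\theta|z-(1-y)|+(\sqrt2-1)|z-x_{i'}| .
$$

The minimum of this expression over $y,z$ is $0$ if $x_i\ne x_{i'}$, and $\theta$ otherwise.

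Put $E(Y)=\sum_\iota\|(DY)_{\iota\cdot}\|_2-\langle b,Y\rangle$. On the variable coordinates, choose $b$ to cancel the linear terms above. On coordinates intended to be $1$ or $0$, take $b=4$ or $b=-4$, respectively. Degrees are at most $3$, so every binary minimizer has the intended form. Hence the binary minimum of $E$ is a known constant minus $\theta$ times the maximum cut.

Set $A=\kappa_1\mathbf 1\mathbf 1^\top+\sigma b/\delta_1$ and $\alpha=\sigma/\delta_1$, with $\sigma\le1$. On a fixed box containing the clipped matrices,

$$
\Phi(\delta_1Y)=\tfrac12\|A\|_F^2+\sum_{i,j}W_1(\delta_1Y_{ij})+\sigma E(Y)+O(\sqrt N),
$$

where the last term bounds the two group penalties. By Lemma 5.1, $\Phi^*$ determines the maximum cut up to $O(\sigma N+\sqrt N/\sigma)$. Also $\Phi^*\le\Phi(0)=O(N)$. Choose a small constant $\sigma$, and then $\varepsilon_0\ll\sigma\varepsilon_1$. □

### 5.2. An interval alignment problem

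When $p>0$, the two sparsity terms together can make a column choose among many nested supports of equal cost. This leads to the following problem.

Each *feature* $j$ chooses an option $K_j\in[M]$. Each *block* $S$ involves a set $J_S$ of at most $m$ features and specifies a nonempty interval $I_{Sj}\subset[M]$ for each $j\in J_S$. The objective is

$$
\operatorname{cost}(K)=\sum_S\sqrt{\#\{j\in J_S:K_j\in I_{Sj}\}} .
$$

We use the following consequence of the PCP and parallel repetition theorems; see [26, Section 2] and [27]. There is $c_0\in(0,1)$ with this property. For every $\ell$, a 3SAT formula of size $N$ can be transformed in time $N^{O(\ell)}$ into a bipartite graph with left degree $3^\ell$, right degree $5^\ell$, and maps $\pi_e:[7^\ell]\to[2^\ell]$. A labeling satisfies an edge $e$ if $\pi_e$ sends its left label to its right label. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\zeta=2^{-c_0\ell}$.

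The fibers of different maps $\pi_e$ need not be intervals in a common order. We obtain nested fibers by combining the multi-prover idea of [26] with the layering of [28].

**Lemma 5.3.** *For $t\ge1$ and $2\le m\le3^\ell$, one can construct in time $N^{O(\ell t)}$ an interval alignment instance and an integer $Q\ge1$ such that*

*1) if the formula is satisfiable, then $\min\operatorname{cost}\le\sqrt m\,Q$;*

*2) otherwise, $\min\operatorname{cost}\ge\big(1-\frac1{t+1}-(m+t^2)\zeta^{1/3}\big)mQ$.*

*Moreover, for every feature $j$, each singleton in $[M]$ occurs as some $I_{Sj}$.*

*Proof.* A *flag* is a tuple $F=(e_1,\dots,e_t)$ of edges $e_i=(u_i,v_i)$. The features are the pairs $(F,h)$ with $h\in[m]$. An option is a tuple $(o_1,\dots,o_t)\in[7^\ell]^t$. At layer $i\in\{0,\dots,t\}$, the *question* and *answer* of the feature are

$$
(u_1,\dots,u_i,v_{i+1},\dots,v_t)\quad\text{and}\quad\big(o_1,\dots,o_i,\pi_{e_{i+1}}(o_{i+1}),\dots,\pi_{e_t}(o_t)\big).
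$$

For a fixed feature, the answer at layer $i$ determines that at layer $i-1$. Order its options lexicographically by their answers at layers $0,1,\dots,t$. The options giving a specified answer then form an interval. At layer $t$, these intervals are the singletons.

Identify the flags having a given layer-$i$ question with the ring $\mathcal R_i=\mathbb F_{3^\ell}^{\,i}\times\mathbb F_{5^\ell}^{\,t-i}$. Choose $z_1,\dots,z_m\in\mathcal R_i$ with invertible pairwise differences. For each question and each $x,y\in\mathcal R_i$, form a *test* whose members are $(x+z_hy,h)$, $h\in[m]$. Repeat it $15^{\ell t}/|\mathcal R_i|$ times. Let $Q$ be the total number of tests.

Each feature belongs to exactly $15^{\ell t}$ tests at each layer. A uniformly random test and member therefore give a uniform feature and layer. Conditional on these, the flag of each other member is uniform among the flags with the same question.

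For each test and possible answer, create a block consisting of the members able to give that answer, with the corresponding intervals. A test contributes the sum of the square roots of its answer multiplicities. A labeling that satisfies all edges makes all members of every test agree. This proves 1).

For 2), fix $K$ and put $\theta=\zeta^{1/3}$. Call an answer to a question *popular* if at least a fraction $\theta$ of the features with that question give it. Each question has at most $1/\theta$ popular answers.

Fix layers $i<i'$, and let $s$ be the fraction of features whose answers are popular at both. For each question, independently select a uniform popular answer, or an arbitrary answer if none is popular. For a uniform feature, both of its answers are selected with probability at least $s\theta^2$. In that event, the $(i+1)$-th entries of the two selected answers satisfy the edge $e_{i+1}$.

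Now condition on the selections and on all edges of the flag except $e_{i+1}$. The entry from layer $i'$ depends only on $u_{i+1}$, and the entry from layer $i$ depends only on $v_{i+1}$. They form a labeling of the original graph, so $s\theta^2\le\zeta$.

Thus at most a fraction $t^2\theta$ of the features have popular answers at two or more layers. A random member of a random test consequently has a popular answer with probability at most $1/(t+1)+t^2\theta$. If its answer is not popular, another member shares it with probability at most $m\theta$. Each member with an unshared answer contributes $1$ to the cost, which proves 2). □

### 5.3. The sharp threshold

**Theorem 5.4.** *Fix $p\in(0,1)$, $q\in[0,1)$, $\lambda,\mu>0$, $k\ge1$ and $\phi\ge0$. Consider (1.1) with standard weights and input $(A,\alpha)$.*

*1) For every $m\ge2$ and $\varepsilon>0$, approximating $\Psi^*$ within $\sqrt m-\varepsilon$ on $m$-local instances is NP-hard.*

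*2) For every $\varepsilon\in(0,1)$, no polynomial-time algorithm approximates $\Psi^*$ within $2^{\log^{1-\varepsilon}(nd)}$ unless NP has quasi-polynomial-time algorithms (randomized ones, if the approximation algorithm is randomized).*

*Both statements hold on instances for which $B$ and $1/\Psi^*$ are polynomially bounded in $nd$.*

*Proof.* We embed the instance of Lemma 5.3 in (1.1). Let $H=(nd)^C$ for a large constant $C$, and put $\sigma=H^{p-4}$. The dimensions $n,d$ below do not depend on $H$.

*Step 1: The data.* There is one column for each feature and one *tag* column for each block.

Each block $S$ has one *head* row and $k$ *tail* rows. These rows equal $\kappa_1/2$ in the tag column of $S$. Their entries in the columns $J_S$ are called *free*, and their other entries are zero. Let $\Omega$ be the set of free positions. On $\Omega$, set

$$
A_{ij}=\kappa_c+\sigma b_{ij}/\delta_c ,
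$$

where $c\in[1,2]$ and $b_{ij}=O(n)$ are specified below. Each feature $j$ also has $k+1$ identical *anchor* rows, equal to $H$ in column $j$ and zero elsewhere.

Rows of the same block are at distance $O(\sigma n\sqrt m)$. Rows in different blocks or anchor groups are at distance at least $\kappa_1/2$. The nearest-neighbor graph is therefore the disjoint union of the cliques on these groups, and its weights are $1-o(1)$.

Consider all positions other than the free ones and those containing $H$. At each of them, $|A_{ij}|<\kappa_1$. Setting $X$ to zero at all these positions strictly decreases $f+r$, unless it is already zero there. It does not increase $g$, because the positions are the same in all rows of a clique. Thus every minimizer vanishes there, and the instance is $m$-local. By clipping, we may also bound the free entries by $2\kappa_c$ in modulus.

*Step 2: Eliminating the anchors.* For $T\in[0,H^2]$, define

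$$
\psi(T)=\min_{z\in\mathbb R^{k+1}}\big\{\tfrac12\|z-H\mathbf 1\|_2^2+\mu\|z\|_q^q+\lambda(\|z\|_2^2+T)^{p/2}\big\}.
$$

The value at $H\mathbf 1$ is $O(H)$, so all minimizers lie within $O(\sqrt H)$ of that point. On this ball the Hessian is $I+o(1)$. The minimizer $z(T)$ is therefore unique and smooth. By symmetry its entries are equal, so the anchor edges cost nothing.

Implicit differentiation gives $z'(T)=O(H^{p-3})$. Hence

$$
\psi'(T)=\tfrac{\lambda p}2(\|z\|_2^2+T)^{p/2-1}=O(H^{p-2}),
$$

$$
-\psi''(T)=\tfrac{\lambda p(2-p)}4(\|z\|_2^2+T)^{p/2-2}\big(1+2\langle z,z'\rangle\big)=\Theta(\sigma).
$$

This is where $p>0$ is needed. Put $c=1+2\psi'(0)$ and

$$
\vartheta(x)=\sigma^{-1}\big(\psi(\delta_c^2x)-\psi(0)-\psi'(0)\delta_c^2x\big).
$$

Then $\vartheta'(0)=0$. On the relevant range $0\le x\le O(n)$, we have $2\Gamma\le-\vartheta''\le O(1)$ for a constant $\Gamma\in(0,1]$.

Set $\alpha_0=\Gamma/(m|\mathcal E|)$ and $\alpha=\sigma\alpha_0/\delta_c$. Write the free entries as $\delta_cY$, and extend $Y$ by zero. After minimization over the anchors, the objective is a constant plus

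$$
\sum_{ij\in\Omega}W_c(\delta_cY_{ij})+\sigma\Big(\sum_jE_j(Y_{\cdot j})+\alpha_0\sum_\iota\omega_\iota\|(DY)_{\iota\cdot}\|_2\Big),\tag{5.1}
$$

where $E_j(y)=\vartheta(\|y\|_2^2)-\langle b_{\cdot j},y\rangle$. The problem $\min(f+r)$ reduces to the same expression with $\alpha_0=0$ and the same constant.

*Step 3: Encoding the options.* Fix a feature $j$. In each block involving $j$, give the head the level $\min I_{Sj}-1$ and the tails the level $\max I_{Sj}$. All levels $0,\dots,M$ occur, by the last assertion of Lemma 5.3. Let $n_K$ be the number of free entries in this column with level less than $K$. For an entry of level $l$, define

$$
b_{ij}=\begin{cases}1,&l=0,\\[2pt]\dfrac{\vartheta(n_{l+1})-\vartheta(n_l)}{n_{l+1}-n_l},&0<l<M,\\[8pt]\vartheta'(n)-1,&l=M.\end{cases}
$$

These values are $O(n)$ and decrease by at least $\Gamma$ from one level to the next. For $K\in[M]$, let $y^K$ be the indicator of the levels less than $K$. The chord slopes make $E_j(y^K)$ independent of $K$.

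Every other binary vector has a value larger by at least $\Gamma$. To see this, let $s(x)$ be the sum of the $x$ largest coefficients $b_{ij}$. A vector with $x$ ones has value at least $\vartheta(x)-s(x)$, and there are three cases.

- If $x<n_1$ or $x>n_M$, this bound exceeds the common value by at least $1$.
- If $n_K<x<n_{K+1}$, it exceeds it by at least $\Gamma(x-n_K)(n_{K+1}-x)\ge\Gamma$, by concavity.
- If $x=n_K$ but the vector is not $y^K$, its inner product with $b_{\cdot j}$ is at most $s(x)-\Gamma$.

For binary $Y$, the fusion term inside the parentheses in (5.1) is at most $\alpha_0|\mathcal E|\sqrt m<\Gamma$. Every binary minimizer therefore has columns of the form $y^{K_j}$. For such a matrix, the tails of a block coincide, and they differ from the head in column $j$ exactly when $K_j\in I_{Sj}$. Consequently,

$$
\sum_\iota\omega_\iota\|(DY)_{\iota\cdot}\|_2=(1-o(1))\,k\operatorname{cost}(K).
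$$

*Step 4: The gap.* Apply Lemma 5.1 to (5.1), with and without fusion, using $L_E=O(n)$. The error $O(\sigma^2n^3d)$ is $o(\sigma\alpha_0)$ when $C$ is large. Since $\min\operatorname{cost}\ge1$, subtraction gives

$$
\Psi^*=(1+o(1))\,\sigma\alpha_0k\,\min_K\operatorname{cost}(K).\tag{5.2}
$$

In particular, $B$ and $1/\Psi^*$ are polynomially bounded. Both optimal values are Lipschitz in $(A,\alpha,\omega)$ on the ranges used, with polynomial constants. Rounding these inputs to inverse-polynomial accuracy thus preserves (5.2), as well as the graph and $m$-locality.

For 1), choose a large constant $t$ and then a large constant $\ell$. The reduction is polynomial, and the ratio between the two cases of Lemma 5.3 is arbitrarily close to $\sqrt m$.

For 2), take $t=3$, $\ell=\lceil\log^{C'}N\rceil$ and $m=\lfloor\zeta^{-1/3}/8\rfloor$. For large $N$, the ratio in Lemma 5.3 is at least $\sqrt m/2=2^{\Omega(\ell)}$, while $\log(nd)=O(\ell\log N)$. If $C'/(C'+1)>1-\varepsilon$, this ratio exceeds any constant multiple of $2^{\log^{1-\varepsilon}(nd)}$. An algorithm with that factor would decide satisfiability in quasi-polynomial time. The value $\Psi(\hat X)$ of its output can be evaluated by Lemma 2.1, and Markov's inequality covers a guarantee in expectation. □

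## 6. Conclusions

GSFRC admits global guarantees that need no initialization and no assumption on the iterates. Its objective is approximable within $e/(e-1)$. For $p,\lambda,\mu>0$, the optimal polynomial-time factor for the excess cost on $m$-local instances is exactly $\sqrt m$, unless P = NP. The almost polynomial barrier of Theorem 5.4 comes from the interaction of the two sparsity terms, and it disappears when the group exponent is zero. In this sense, the discontinuous $l_{2,0}$-norm is easier than its continuous surrogates.

These are worst-case results. The relaxations are solved by general convex optimization methods, and no claim about practical running time is made. The best constant for $\Phi$, and the exact approximability of $\Psi$ at $p=0$, remain open.

## References

1. X. Xing, L. Kong, X. Wang, X. Xiu, Group sparsity-based fusion regularized clustering: New model and convergent algorithm, *J. Ind. Manag. Optim.*, **22** (2026), 44–69.
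2. K. Pelckmans, J. De Brabanter, J. A. K. Suykens, B. De Moor, Convex clustering shrinkage, in *PASCAL Workshop on Statistics and Optimization of Clustering*, 2005.
3. F. Lindsten, H. Ohlsson, L. Ljung, Clustering using sum-of-norms regularization: With application to particle filter output computation, in *IEEE Statistical Signal Processing Workshop*, 2011, 201–204.
4. T. D. Hocking, A. Joulin, F. Bach, J. P. Vert, Clusterpath: An algorithm for clustering using convex fusion penalties, in *Proc. Int. Conf. Mach. Learn.*, 2011.
5. D. Sun, K. C. Toh, Y. Yuan, Convex clustering: Model, theoretical guarantee and efficient algorithm, *J. Mach. Learn. Res.*, **22** (2021).
6. B. Wang, Y. Zhang, W. Sun, Y. Fang, Sparse convex clustering, *J. Comput. Graph. Stat.*, **27** (2018), 393–403.
7. H. Chen, L. Kong, Y. Li, A novel convex clustering method for high-dimensional data using semiproximal ADMM, *Math. Probl. Eng.*, **2020** (2020), 9216351.
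8. G. Li, T. K. Pong, Global convergence of splitting methods for nonconvex composite optimization, *SIAM J. Optim.*, **25** (2015), 2434–2460.
9. Y. Wang, W. Yin, J. Zeng, Global convergence of ADMM in nonconvex nonsmooth optimization, *J. Sci. Comput.*, **78** (2019), 29–63.
10. X. Chen, D. Ge, Z. Wang, Y. Ye, Complexity of unconstrained $L_2$-$L_p$ minimization, *Math. Program.*, **143** (2014), 371–383.
11. F. Bach, Submodular functions: From discrete to continuous domains, *Math. Program.*, **175** (2019), 419–459.
12. S. Han, A. Gómez, J. S. Pang, On polynomial-time solvability of combinatorial Markov random fields, *arXiv:2209.13161*.
13. A. Atamtürk, A. Gómez, S. Han, Sparse and smooth signal estimation: Convexification of $l_0$ formulations, *J. Mach. Learn. Res.*, **22** (2021).
14. Z. Fan, L. Guan, Approximate $l_0$-penalized estimation of piecewise-constant signals on graphs, *Ann. Stat.*, **46** (2018), 3217–3245.
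15. R. Varma, H. Lee, J. Kovačević, Y. Chi, Vector-valued graph trend filtering with non-convex penalties, *arXiv:1905.12692*.
16. J. Kleinberg, É. Tardos, Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields, *J. ACM*, **49** (2002), 616–639.
17. S. Zhou, X. Xiu, Y. Wang, D. Peng, Revisiting $L_q$ $(0\le q<1)$ norm regularized optimization, *arXiv:2306.14394*.
18. D. Geman, G. Reynolds, Constrained restoration and the recovery of discontinuities, *IEEE Trans. Pattern Anal. Mach. Intell.*, **14** (1992), 367–383.
19. J. Friedman, T. Hastie, H. Höfling, R. Tibshirani, Pathwise coordinate optimization, *Ann. Appl. Stat.*, **1** (2007), 302–332.
20. Y. Yu, On decomposing the proximal map, in *Adv. Neural Inf. Process. Syst.*, 2013.
21. M. Grötschel, L. Lovász, A. Schrijver, *Geometric algorithms and combinatorial optimization*, Springer, 1988.
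22. D. P. Williamson, D. B. Shmoys, *The design of approximation algorithms*, Cambridge University Press, 2011.
23. J. Fakcharoenphol, S. Rao, K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, *J. Comput. Syst. Sci.*, **69** (2004), 485–497.
24. A. Gupta, Steiner points in tree metrics don't (really) help, in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2001, 220–227.
25. P. Alimonti, V. Kann, Some APX-completeness results for cubic graphs, *Theor. Comput. Sci.*, **237** (2000), 123–134.
26. U. Feige, A threshold of $\ln n$ for approximating set cover, *J. ACM*, **45** (1998), 634–652.
27. R. Raz, A parallel repetition theorem, *SIAM J. Comput.*, **27** (1998), 763–803.
28. I. Dinur, V. Guruswami, S. Khot, O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, *SIAM J. Comput.*, **34** (2005), 1129–1146.
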